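# THE COST OF RANDOMLY LOCATED OUTLIERS IN VARIATIONAL REGULARIZATION WITHOUT SMOOTHING ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse problems with $n$ measurements in which data and operator may be arbitrarily wrong on a random set of indices. This set is assumed to contain any $j$ given indices with probability at most $p^j$, where $p<1/2$. The operator may be nonlinear and need not be smoothing. Suppose that a variational source condition holds, uniformly over the solution class, on half of all subsamples of size $m\le c(p)n^{\gamma}$, where $\gamma=\max\{1-2p,1/2\}$. We prove that Tikhonov regularization with a suitably trimmed data fidelity term then satisfies the outlier-free error bound with high probability. No method achieves a larger exponent for all problems if $p\ge1/4$ or if $1/(2p)$ is an integer, and $\gamma$ is within $4p^2$ of the best exponent otherwise. For independent outlier locations, optimality is proved for $p\ge1-2^{-1/2}$. The fidelity term is nonconvex, and no efficient algorithm is claimed.

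**Key words.** inverse problem, variational regularization, impulsive noise, operator noise, optimal recovery, spread measures

**AMS subject classifications.** 65J20, 62G35, 60C05

## 1. Introduction.

Let $D$ be a set, let $\mathcal Y_1,\dots,\mathcal Y_n$ be normed spaces, and let
$$F=(F_1,\dots,F_n):D\to\mathcal Y_1\times\dots\times\mathcal Y_n$$
be an arbitrary map. A component may describe a point value, a tomographic projection, or a whole experiment. An unknown $u^\dagger$ in a class $K\subset D$ is to be recovered from data $g^{\rm obs}$ and an approximate operator $F_h$. Outside a random set $B$ of indices, these differ from $F(u^\dagger)$ and $F$ by at most $\delta$ and $h$, respectively. On $B$ they are arbitrary. We consider estimators
$$\hat u_\alpha\in\operatorname*{argmin}_{u\in D}\Big[\frac1\alpha\mathcal S(F_h(u);g^{\rm obs})+\mathcal R(u)\Big]\tag{1.1}$$
with a penalty $\mathcal R:D\to\mathbb R$ and a parameter $\alpha>0$.

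Hohage and Werner [15, Section 6], continuing [14, 18], analyze (1.1) under impulsive noise with $L^1$ and Huber fidelity terms. They require $F$ to map into a Sobolev space embedded in $L^\infty$, and the outliers enter their estimate only through their number. For a fixed outlier probability $p$, the bound of [15, Corollary 6.3] therefore does not tend to zero as $n\to\infty$. This leaves a basic question: if the outliers are randomly located, how much information do they destroy, and is smoothing needed to remove them?

We answer it under two conditions.

(A) *Stability on subsamples:* A variational source condition holds on at least half of all sets of $m$ measurements. This concerns only the problem without outliers.

(B) *Random locations:* Any $j$ given indices all belong to $B$ with probability at most $p^j$, where $0<p<1/2$.

Nothing replaces the smoothing condition (C) of [15]. Our main result, Theorem 3.4, shows that the outliers disappear from the error bound once
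$$m\le c(p)\,n^{\gamma(p)},\qquad \gamma(p):=\max\{1-2p,\tfrac12\}.\tag{1.2}$$
Thus $n$ contaminated measurements are always worth $c(p)n^{\gamma(p)}$ randomly selected clean ones, in terms of worst-case error over $K$. A polynomial loss is unavoidable, even for linear operators and convex classes. By Theorem 5.1, the order in (1.2) is optimal under (B) for
$$p\in[\tfrac14,\tfrac12)\cup\{\tfrac16,\tfrac18,\tfrac1{10},\dots\}.$$
In particular, for each integer $k\ge2$, an exponent above $1-1/k$ is attainable for all problems if and only if $p<1/(2k)$.

The earlier results known to us that tolerate a constant fraction of randomly located outliers use additional structure. Examples are polynomial regression [16] and linear and kernel regression [5]. Trimming residuals is classical [22], and restricting the sets that may be trimmed is a central idea of [5]. General linear measurements with worst-case outlier locations are treated in [2, 10]. For binary linear codes, recovery from random erasures implies recovery from random errors in suitable parameter ranges [11]. A different reduction with polynomial overhead, between adaptive and oblivious adversaries, appears in [3].

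Our proofs are related to work on thresholds of increasing families. Condition (B) is Talagrand's spread condition [23]. The spread lemma and the Kahn–Kalai theorem [1, 8, 20] lose a logarithmic factor in the density, so their direct application here requires $p\to0$ as $n\to\infty$. Information-theoretic arguments for the spread lemma go back to [21]. Li [19] studies the converse problem of covering a spread set by two coupled Bernoulli sets. We obtain the exponent $1/2$ by a fingerprint argument in the tradition of [4, 17]. The exponent $1-2p$ rests on a differential inequality for a conditional free energy, which appears to be new.

Section 2 states the assumptions and constructs $\mathcal S$. Section 3 proves the error bounds, and Section 4 compares them with optimal recovery from clean data. Lower bounds follow in Section 5 and open questions in Section 6.

## 2. Assumptions and preparations.

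Write $[n]=\{1,\dots,n\}$ and $S^c=[n]\setminus S$. Put $|g|_S=\max_{i\in S}\|g_i\|$, with $|g|_\emptyset=0$. A family $\mathcal U$ of subsets of $[n]$ is *increasing* if it contains all supersets of its members. Logarithms are natural.

### 2.1. Stability on subsamples.

**ASSUMPTION A.** *There are a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, an integer $1\le m\le n$, and a deterministic increasing family $\mathcal U$ containing at least half of the $m$-element subsets of $[n]$, such that*
$$\ell(u,u^\dagger)\le\mathcal R(u)-\mathcal R(u^\dagger)+\varphi\big(|F(u)-F(u^\dagger)|_S\big)\tag{2.1}$$
*for all $S\in\mathcal U$, $u\in D$, and $u^\dagger\in K$.*

Here $\ell:D\times D\to[0,\infty]$ is any loss function. Inequality (2.1) is a sampled form of the variational source condition of [13]. We allow $\varphi(0)>0$ to account for the discretization error. The sets $S$ for which (2.1) holds automatically form an increasing family. Following [9, 15], define
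$$\varphi_{\rm app}(\alpha):=\sup_{\tau\ge0}\big[\varphi(\tau)-\tau/\alpha\big].$$

### 2.2. Outliers in data and operator.

A random set $B\subset[n]$ is *$p$-spread* if $\mathbb P[V\subset B]\le p^{|V|}$ for all $V\subset[n]$. In coding theory this is called local stochastic noise; see, e.g., [7].

**ASSUMPTION B.** *There are $\delta,h\ge0$, $p\in(0,1/2)$, and a $p$-spread set $B$ such that*
$$|g^{\rm obs}-F(u^\dagger)|_{B^c}\le\delta,\qquad\sup_{u\in D}|F_h(u)-F(u)|_{B^c}\le h.$$

The errors, and even $u^\dagger\in K$, may depend on $B$ in any way.

**EXAMPLE 2.1.** In the random-valued impulsive noise model [6], [15, Example 6.2], the indices belong to $B$ independently with probability $p$. This set is $p$-spread, as is a uniformly chosen set of $\lfloor pn\rfloor$ indices. Independent errors $\xi_i$ with $\mathbb P[\|\xi_i\|>\delta]\le p$ are also covered, without any moment condition.

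If a random set satisfies $\mathbb P[V\subset B]\le Mp^{|V|}$ for all $V$, then for fixed $U\subset[n]$ and $\lambda\ge0$,
$$\mathbb E\,e^{\lambda|U\cap B|}=\sum_{V\subset U}(e^\lambda-1)^{|V|}\,\mathbb P[V\subset B]\le M\big(1+p(e^\lambda-1)\big)^{|U|}.\tag{2.2}$$
For $p$-spread $B$, Markov's inequality with $e^\lambda=(1-p)/p$ gives
$$\mathbb P\big[|U\cap B|\ge|U|/2\big]\le\big(4p(1-p)\big)^{|U|/2}.\tag{2.3}$$

### 2.3. Compatible outlier patterns.

A reconstruction that discards a set $B'$ can be compared with $u^\dagger$ only outside $B\cup B'$. This motivates the following notion.

**DEFINITION 2.2.** *A family $\mathcal D$ of subsets of $[n]$ is **compatible** with $\mathcal U$ if $(B\cup B')^c\in\mathcal U$ for all $B,B'\in\mathcal D$. We set*
$$\Delta_p(\mathcal U):=\min_{\mathcal D\text{ compatible}}\ \max_{B\ p\text{-spread}}\mathbb P[B\notin\mathcal D].$$
*For a minimizing family $\mathcal D$, the **trimmed data fidelity term** is*
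$$\mathcal S(g;g^{\rm obs}):=\min_{B'\in\mathcal D}|g-g^{\rm obs}|_{(B')^c}.\tag{2.4}$$

The family $\mathcal D$ depends only on $\mathcal U$ and $p$. It is nonempty whenever $\Delta_p(\mathcal U)<1$.

**EXAMPLE 2.3.** Split $[n]$ into $J$ cells of odd size $N$, and let $\mathcal U$ consist of the sets meeting every cell. This is the typical situation for point values of smooth functions. The sets occupying less than half of each cell form a compatible family, for which (2.4) is the largest cell median of the residual norms. By (2.3), $\Delta_p(\mathcal U)\le J(4p(1-p))^{N/2}$.

In general no cells are available. The next lemma describes the obstruction to finding a good compatible family.

**LEMMA 2.4.** *If $\Delta:=\Delta_p(\mathcal U)>0$, then there is a random pair $(B,B')$ such that $(B\cup B')^c\notin\mathcal U$ almost surely and*
$$\mathbb P[V\subset B]\le\Delta^{-1}p^{|V|},\qquad\mathbb P[V\subset B']\le\Delta^{-1}p^{|V|}\qquad\text{for all }V\subset[n].$$

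*Proof.* Call an ordered pair $(A,A')$ a conflict if $(A\cup A')^c\notin\mathcal U$, allowing $A=A'$. Consider the functions $f:2^{[n]}\to[0,1]$ with $f(A)+f(A')\ge1$ for every conflict. For each of them, $\{f<1/2\}$ is compatible. Markov's inequality therefore gives $\max_\pi\mathbb E_\pi f\ge\Delta/2$, where $\pi$ ranges over the $p$-spread laws.

Both the functions and the laws form compact convex sets. By the minimax theorem, a single $p$-spread law $\pi$ satisfies $\mathbb E_\pi f\ge\Delta/2$ for all such $f$. The restriction $f\le1$ can be dropped, since truncation at $1$ preserves the constraints. Linear programming duality now yields weights $\kappa(A,A')\ge0$ on the conflicts, of total mass $|\kappa|\ge\Delta/2$, with
$$\sum_{A'}\big(\kappa(A,A')+\kappa(A',A)\big)\le\pi(A)\qquad\text{for all }A.$$
Give $(B,B')$ the law $(\kappa(A,A')+\kappa(A',A))/(2|\kappa|)$. Both marginals are at most $\pi/\Delta$. ∎

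## 3. Error bounds.

We first bound $\Delta_p(\mathcal U)$ for arbitrary increasing families. Let ${\rm KL}$ denote relative entropy. We use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{3.1}$$
For $s>0$, let $S_s$ contain each index independently with probability $1-e^{-s}$, and let $\mu_s$ be its law. Differentiating the product measure gives the Margulis–Russo formula
$$\frac{d}{ds}\mathbb Ef(S_s)=\sum_{i=1}^n\mathbb E\big[f(S_s\cup\{i\})-f(S_s)\big].\tag{3.2}$$

**THEOREM 3.1.** *Let $\mathcal U$ be increasing and contain at least half of the $m$-element subsets of $[n]$. If $0<p\le1/4$ and $1\le m\le n^{1-2p}/200$, then*
$$\Delta_p(\mathcal U)\le\exp\Big(-\frac1{46}\sqrt{n/m}\Big).$$

*Proof.* We may assume $\Delta_p(\mathcal U)>0$. Put $\Lambda=-\log\Delta_p(\mathcal U)\ge0$. Take $\mathbf B=(B,B')$ from Lemma 2.4, independently of $S_s$, and write $C=B\cup B'$ and $I=C^c$. No subset of $I$ belongs to $\mathcal U$. Hence, for $T\subset I$,
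$$q_s(T):=\mathbb P\big[T\cup(S_s\cap C)\notin\mathcal U\,\big|\,\mathbf B\big]\ge\mathbb P[S_s\cap C=\emptyset\mid\mathbf B]\ge e^{-sn}.$$
Define the conditional free energy
$$\Psi(s):=-\mathbb E\log q_s(S_s\cap I).$$
This is a smooth function of $s>0$, and Jensen's inequality gives
$$-\log\mathbb P[S_s\notin\mathcal U]\le\Psi(s)\le sn.\tag{3.3}$$
We show that $\Psi$ decays like $s^{1/(2p)}$ as $s$ decreases, up to a term involving $\Lambda$.

Given $\mathbf B$, let $Z$ be a random set with law
$$\mathbb P[Z=z\mid\mathbf B]=\frac{\mu_s(z)\,\mathbf 1_{z\notin\mathcal U}}{q_s(z\cap I)}.$$
Thus $Z\cap I$ has the product law, and $Z\cap C$ is then drawn subject to $Z\notin\mathcal U$. If $P$ is the law of $(\mathbf B,Z)$ and $Q$ is the law of $(\mathbf B,S_s)$, then
$${\rm KL}(P\|Q)=\Psi(s).\tag{3.4}$$
For $z\subset[n]$ put $\partial z:=\{i\notin z:z\cup\{i\}\in\mathcal U\}$.

*Step 1: $\Psi'(s)\ge\mathbb E|\partial Z|$.* The function $\Psi$ depends on $s$ through $q_s$ and through the law of its argument. For the first dependence, (3.2) gives
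$$-\frac{\partial}{\partial s}\log q_s(T)=\mathbb E\big[|\partial Z\cap C|\,\big|\,\mathbf B,\ Z\cap I=T\big].$$
By (3.2), the second dependence contributes the expected sum over $i\in I$ of
$$-\log\frac{q_s(T\cup\{i\})}{q_s(T)}=-\log\big(1-\mathbb P[i\in\partial Z\mid\mathbf B,\ Z\cap I=T]\big),$$
evaluated at $T=S_s\cap I$. Since $-\log(1-x)\ge x$, this contribution is at least $\mathbb E|\partial Z\cap I|$. Adding the two contributions proves the claim.

*Step 2: $\Psi(s)\le s\,\mathbb E|\partial Z\cap C|$.* This is a conditional form of a standard isoperimetric inequality; cf. [4, Proposition 2.2]. Fix $\mathbf B$ and $Z\cap I=T$. The relative entropy of $Z\cap C$ with respect to the product law on $C$ is $-\log q_s(T)$. By the chain rule, it is the sum over $i\in C$ of the expected relative entropies of coordinate $i$ given the preceding coordinates. By convexity, conditioning on all other coordinates can only increase each term.

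Given all other coordinates, there are two cases. If $i\in\partial Z$, coordinate $i$ is forced to be zero and has relative entropy $s$. Otherwise it has its original Bernoulli law and relative entropy zero. Summing over $i\in C$ and averaging proves the claim.

*Step 3: for every $\lambda\ge0$,*
$$\lambda\,\mathbb E|\partial Z\cap C|\le2p(e^\lambda-1)\,\mathbb E|\partial Z|+2\Psi(s)+2\Lambda.\tag{3.5}$$
Let
$$f(\mathbf B,z)=\lambda|\partial z\cap B|-p(e^\lambda-1)|\partial z|.$$
Under $Q$ the two arguments are independent, so (2.2) and Lemma 2.4 give $\mathbb E_Qe^f\le e^\Lambda$. By (3.1) and (3.4), $\mathbb E_Pf\le\Psi(s)+\Lambda$. The same holds with $B'$ in place of $B$. Adding these inequalities and using $|\partial Z\cap C|\le|\partial Z\cap B|+|\partial Z\cap B'|$ proves (3.5).

*Step 4: integration.* Let $0<s\le s_0:=1/36$. Insert Steps 1 and 2 into (3.5), choose $\lambda=\sqrt s$, and use $e^\lambda-1\le\lambda/(1-\lambda)$. Multiplication by $\sqrt s(1-\sqrt s)$ yields
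$$2p\,s\,\Psi'(s)\ge(1-3\sqrt s)\,\Psi(s)-2\sqrt s\,\Lambda.\tag{3.6}$$
Put $k=1/(2p)\ge2$ and $H(s)=s^{-k}e^{6k\sqrt s}$. Then
$$\frac{sH'(s)}{H(s)}=-k(1-3\sqrt s)\le-\frac k2.$$
Consequently, (3.6) implies $(H\Psi)'\ge-2k\Lambda s^{-1/2}H$. Moreover, $H(t)\le H(s)(s/t)^{k/2}$ for $s\le t\le s_0$. Integrating from $s$ to $s_0$ and using (3.3), we obtain
$$\begin{aligned}\Psi(s)&\le\frac{H(s_0)}{H(s)}\Psi(s_0)+2k\Lambda\int_s^\infty t^{-1/2}(s/t)^{k/2}\,dt\\&\le\frac n{36}(36es)^k+\frac{4k}{k-1}\Lambda\sqrt s\ \le\ \frac n{36}(36es)^k+8\Lambda\sqrt s.\end{aligned}\tag{3.7}$$

*Step 5: conclusion.* Choose $s$ with $1-e^{-s}=2m/n$. Since $2m/n\le1/100$,
$$s\le\frac{200m}{99n}\le\frac{n^{-2p}}{99}<s_0.$$
As $36e<99$, the first term on the right of (3.7) is at most $1/36$.

Chebyshev's inequality gives $\mathbb P[|S_s|<m]\le2m/(m+1)^2\le1/2$. Conditionally on any value $|S_s|\ge m$, a uniformly chosen $m$-element subset of $S_s$ is uniform among the $m$-element subsets of $[n]$. Hence $\mathbb P[S_s\in\mathcal U]\ge1/4$. Now (3.3) and (3.7) show that
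$$8\Lambda\sqrt s\ge\log\frac43-\frac1{36}>\frac14.$$
Therefore $\Lambda\ge1/(32\sqrt s)\ge\sqrt{n/m}/46$. ∎

**REMARK 3.2.** The union $B\cup B'$ of two $p$-spread sets need not be $2p$-spread. If the indices come in pairs and $B'$ consists of the partners of a Bernoulli set $B$, a given pair lies in the union with probability $2p-p^2$. The exponent $1/(2p)$ is nevertheless obtained because Step 3 treats the two sets separately.

The exponent $1-2p$ degenerates as $p\to1/2$. A different argument gives a square-root bound on the whole range.

**THEOREM 3.3.** *Let $\mathcal U$ be increasing and contain at least half of the $m$-element subsets of $[n]$. Let $0<p<1/2$ and $a=(1-2p)^2$. If*
$$1\le m\le\Big(\frac{an}{80\log(4/a)}\Big)^{1/2},\tag{3.8}$$
*then $\Delta_p(\mathcal U)\le\exp(-an/(80m))$.*

*Proof.* For $|T|\le m$, let $f(T)$ be the fraction of the $m$-element supersets of $T$ that lie in $\mathcal U$. Then $f(\emptyset)\ge1/2$. For $|T|<m$, the number $f(T)$ is the average of $f(T\cup\{i\})$ over $i\notin T$. Define
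$$G(T):=\Big\{i\notin T:\ f(T\cup\{i\})\ge f(T)-\frac1{4m}\Big\}.$$
If $G(T)$ occupies a fraction $\theta$ of $T^c$, then
$$f(T)\le\theta+(1-\theta)\Big(f(T)-\frac1{4m}\Big),$$
which forces $\theta\ge1/(4m+1)$. Since (3.8) implies $m\le n/2$, we get
$$|G(T)|\ge N:=\lceil n/(10m)\rceil.$$

Let $C$ be any set with $C^c\notin\mathcal U$. Starting from $T=U=\emptyset$, repeat the following step while $|T|<m$ and $|U|<N$. Take the smallest $i\in G(T)\setminus U$, and add it to $U$ if $i\in C$ and to $T$ otherwise.

The procedure cannot end with $|T|=m$. In that case $f(T)\ge1/2-1/4>0$, so $T\in\mathcal U$, although $T\subset C^c$. It therefore ends with a set $U\subset C$ of size $N$.

This set is determined by the answers to the questions "$i\in C$?", of which $N$ are positive and fewer than $m$ are negative. As $C$ varies, the outputs thus form a family $\mathcal G$ with at most $\binom{N+m}m$ members. Put
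$$\mathcal D:=\{A\subset[n]:\ |A\cap U|<N/2\ \text{ for all }U\in\mathcal G\}.$$
A union of two members of $\mathcal D$ contains no member of $\mathcal G$, so $\mathcal D$ is compatible.

For $x=1-(1-a)^{1/4}\ge a/4$ we have $\binom{N+m}mx^m(1-x)^N\le1$. Since $4p(1-p)=1-a$, inequality (2.3) gives, for every $p$-spread $B$,
$$\mathbb P[B\notin\mathcal D]\le\binom{N+m}m(1-a)^{N/2}\le\exp\Big(m\log\frac4a-\frac{an}{40m}\Big).$$
By (3.8), the right-hand side is at most $\exp(-an/(80m))$. ∎

From now on, let $c(p)=1/200$ for $p\le1/4$, and $c(p)=(a/(80\log(4/a)))^{1/2}$ with $a=(1-2p)^2$ for $p>1/4$. Under (1.2), Theorems 3.1 and 3.3 give
$$\Delta_p(\mathcal U)\le\exp(-c'n^p),\tag{3.9}$$
where $c'>0$ depends only on $p$.

**THEOREM 3.4.** *Suppose that Assumptions A and B hold with $m\le c(p)n^{\gamma(p)}$, and let $\mathcal S$ be given by (2.4). With probability at least $1-\exp(-c'n^p)$, for every $\alpha>0$, every minimizer of (1.1), if one exists, satisfies*
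$$\ell(\hat u_\alpha,u^\dagger)\le\frac{2(\delta+h)}\alpha+\varphi_{\rm app}(\alpha).\tag{3.10}$$
*If $\varphi$ is concave and $1/\alpha$ is a supergradient of $\varphi$ at $2(\delta+h)$, the right-hand side equals $\varphi(2(\delta+h))$.*

*Proof.* By (3.9), it suffices to argue on the event $B\in\mathcal D$. There
$$\mathcal S(F_h(u^\dagger);g^{\rm obs})\le\delta+h.$$
Let $B'$ attain the minimum in (2.4) for $g=F_h(\hat u_\alpha)$. Then $S=(B\cup B')^c$ belongs to $\mathcal U$, and Assumption B gives
$$\tau:=|F(\hat u_\alpha)-F(u^\dagger)|_S\le\mathcal S(F_h(\hat u_\alpha);g^{\rm obs})+\delta+h.\tag{3.11}$$
Comparing $\hat u_\alpha$ with $u^\dagger$ in (1.1) shows that
$$\mathcal R(\hat u_\alpha)-\mathcal R(u^\dagger)\le\frac{2(\delta+h)-\tau}\alpha.$$
Inserting this into (2.1) proves (3.10). Under the last hypothesis, the supremum defining $\varphi_{\rm app}(\alpha)$ is attained at $2(\delta+h)$. ∎

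**REMARK 3.5.** The proof works for any compatible family. Given $J$ instances of Assumption A that satisfy (1.2), we may intersect their families $\mathcal D$. One fidelity term then serves all of them, with failure probability at most $J\exp(-c'n^p)$. In particular, $\mathcal S$ can be chosen simultaneously for polynomially many smoothness classes and losses.

**REMARK 3.6.** Theorem 3.4 fails for the $L^1$ fidelity term. Take $D=K=[-1,1]$, $\mathcal R=0$, and $F_i(u)=3^iu$. Each exact measurement determines $u$. However, the $L^1$ fit reproduces the last datum whenever it lies in the range of $F_n$, and this datum can be wrong with probability $p$.

## 4. Comparison with outlier-free data.

We now express the result without a source condition, so that it applies to every forward map.

### 4.1. Fixed measurements.

Let $d$ be a pseudometric on $K$, and set
$$\omega(S,\delta):=\sup\{d(u,v):\ u,v\in K,\ |F(u)-F(v)|_S\le2\delta\}.$$
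No method using the measurements in $S$ at noise level $\delta$ has worst-case error below $\omega(S,\delta)/2$. Indeed, the midpoint of $F(u)$ and $F(v)$ is an admissible datum for both $u$ and $v$. Let $e_m(\delta)$ be the least value that bounds $\omega(S,\delta)$ for at least half of the $m$-element sets $S$.

**COROLLARY 4.1.** *Let $F$, $K$, and $d$ be arbitrary, let Assumption B hold with known $p,\delta,h$, and let $1\le m\le c(p)n^{\gamma(p)}$. Define $\mathcal S$ by (2.4) for*
$$\mathcal U=\{S:\omega(S,\delta+h)\le e_m(\delta+h)\}.$$
*With probability at least $1-\exp(-c'n^p)$, there is $\hat u\in K$ with $\mathcal S(F_h(\hat u);g^{\rm obs})\le\delta+h$, and every such $\hat u$ satisfies*
$$d(\hat u,u^\dagger)\le e_m(\delta+h).$$

*Proof.* The family $\mathcal U$ is increasing, and (3.9) applies. If $B\in\mathcal D$, then $u^\dagger$ is feasible. For any feasible $\hat u$, the argument for (3.11) gives $|F(\hat u)-F(u^\dagger)|_S\le2(\delta+h)$ for some $S\in\mathcal U$. ∎

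For $\delta=h=0$, a rate $e_m(0)=O(m^{-\nu})$ thus yields the rate $O(n^{-\gamma(p)\nu})$ under outliers. Logarithmic rates are preserved up to a constant.

**REMARK 4.2.** For particular problems the loss may be much smaller, as in Example 2.3. Trimming captures every such improvement up to a factor of two in the error. Let $F_h=F$, and suppose that a deterministic estimator has error at most $\varepsilon$ with probability at least $1-\eta$ in every situation allowed by Assumption B. Let $\mathcal D$ consist of the patterns for which it has this accuracy for all solutions and admissible data. Then $\mathbb P[B\notin\mathcal D]\le\eta$ for every $p$-spread $B$.

Suppose that $B,B'\in\mathcal D$ and $|F(u)-F(v)|_{(B\cup B')^c}\le2\delta$. Define a datum to equal $F(v)$ on $B$, $F(u)$ on $B'\setminus B$, and the midpoint elsewhere. It is admissible for both $(u,B)$ and $(v,B')$, so $d(u,v)\le2\varepsilon$. Thus $\mathcal D$ is compatible with $\{S:\omega(S,\delta)\le2\varepsilon\}$, and the corresponding trimmed estimator has error at most $2\varepsilon$ with probability at least $1-\eta$.

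### 4.2. Random measurements.

Suppose that $F_i=G(\cdot,x_i)$ for a map $G$ and independent, identically distributed design points $x_i$.

**COROLLARY 4.3.** *Let $1\le m\le c(p)n^{\gamma(p)}$. Suppose that the event $\omega([m],\delta+h)\le\varepsilon$ is measurable and has probability at least $3/4$, and that Assumption B holds conditionally on the design. Then the estimator of Corollary 4.1 satisfies $d(\hat u,u^\dagger)\le\varepsilon$ with probability at least*
$$1-\exp(-c'n^p)-\exp(-\lfloor n/m\rfloor/8).$$

*Proof.* The fraction of $m$-element sets with $\omega(S,\delta+h)\le\varepsilon$ is a U-statistic of order $m$ with kernel in $[0,1]$ and mean at least $3/4$. By Hoeffding's inequality [12], such a statistic falls below its mean by $t$ with probability at most $\exp(-2\lfloor n/m\rfloor t^2)$. Take $t=1/4$ and apply Corollary 4.1 conditionally. ∎

## 5. Lower bounds.

We return to fixed measurements. The lower bound uses a linear operator known exactly and a solution fixed before $B$ is drawn.

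**THEOREM 5.1.** *Let $k\ge2$ be an integer, let $16n^{1-1/k}\le m\le n$, and let $0<\varepsilon<1/2$. There are a Euclidean space $\mathcal X$, an injective linear map $F:\mathcal X\to\mathbb R^n$, and a symmetric compact convex set $K\subset\mathcal X$ with the following properties for the Euclidean distance.*

*(a) $e_m(0)\le\varepsilon$.*

*(b) Let $1/(2k)\le p<1/2$. For every estimator, possibly randomized, there are a deterministic $u^\dagger\in K$ and noise satisfying Assumption B with $\delta=0$ and $F_h=F$ such that*
$$\mathbb P\big[\|\hat u-u^\dagger\|\ge1\big]\ge\tfrac12-\varepsilon.$$

*(c) If in addition $(1-p)^k\le1/2$, the indices in (b) can be taken to belong to $B$ independently with probability $p$, with outlier values that depend on $B$.*

*Proof.* Choose $N=\lfloor n/k\rfloor$ disjoint blocks of $k$ indices. Let $V\subset\mathbb R^n$ be the space of vectors whose sum over each block is zero. For a constant $L>0$ to be fixed, put
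$$\mathcal X=\mathbb R\times V,\qquad F(\theta,v)=\frac\theta k\mathbf 1+Lv,\qquad K=[-1,1]\times\{v\in V:\|v\|\le\varepsilon/2\}.$$
Every block sum of $F(\theta,v)$ equals $\theta$. Thus $F$ is injective, and $\omega(S,0)\le\varepsilon$ whenever $S$ contains a block.

To prove (a), let $W$ contain each index independently with probability $t=2n^{-1/k}$. The hypothesis implies $n\ge16^k$, so $t<1$ and $Nt^k\ge2^k/(2k)\ge1$. Hence $W$ contains a block with probability at least $1-e^{-1}$. Markov's inequality gives $\mathbb P[|W|>m]\le1/8$. By monotonicity, a uniform $m$-element set contains a block with probability at least $1-e^{-1}-1/8>1/2$.

For (b), draw $\theta$ uniformly from $\{-1,1\}$ and, independently, $v$ uniformly from the ball of radius $\varepsilon/2$ in $V$. For each block $j$, toss an independent fair coin $b_j\in\{0,1\}$. If $b_j=1$, choose an index of the block uniformly, put it in $B$, and add the error $-2\theta$ there. Denote the error vector by $\xi$.

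Each index belongs to $B$ with probability at most $1/(2k)$. Different blocks are independent, and no block contains two outliers. Thus $B$ is $p$-spread, also conditionally on $(\theta,v)$.

The block sums of $g^{\rm obs}=F(\theta,v)+\xi$ are $\theta(1-2b_j)$. These are independent uniform signs for either value of $\theta$. Let $\Pi$ be the orthogonal projection onto $V$. The vector $y=g^{\rm obs}-\Pi g^{\rm obs}$ is a function of the block sums, and
$$g^{\rm obs}=y+Lv+\Pi\Big(\frac\theta k\mathbf 1+\xi\Big).$$
Here $y+Lv$ is independent of $\theta$. The last summand has norm at most $3\sqrt n$, and $v$ is independent of $(\theta,\xi)$.

Choose $L$ so large that translation by any vector in $V$ of norm at most $3\sqrt n$ changes the law of $Lv$ by at most $\varepsilon$ in total variation. The laws of $(\theta,g^{\rm obs})$ and $(\theta,y+Lv)$ are then within $\varepsilon$. The first component $\hat\theta$ of any estimator therefore satisfies
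$$\mathbb P[\theta\hat\theta\le0]\ge\tfrac12-\varepsilon.$$
On this event $|\hat\theta-\theta|\ge1$. Averaging gives a deterministic pair $(\theta,v)$ as in (b).

For (c), draw $B$ with independent indices. A block meets $B$ with probability $\beta=1-(1-p)^k\ge1/2$. If block $j$ does so, set $b_j=1$ with probability $1/(2\beta)$, independently across blocks. In all other cases set $b_j=0$. When $b_j=1$, add $-2\theta$ at the first index of $B$ in that block. The $b_j$ are again independent fair coins, and the preceding argument applies. ∎

Let $\gamma^*(p)$ be the supremum of the exponents $\gamma\le1$ for which the error bound $e_m(0)$, with $m=\lfloor n^\gamma\rfloor$, is attainable under Assumption B with $\delta=h=0$. Here the failure probability is required to tend to zero uniformly over all problems as $n\to\infty$. Define $\gamma^*_{\rm ind}(p)$ likewise for independent outlier locations.

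**COROLLARY 5.2.** *For $0<p<1/2$,*
$$\max\{1-2p,\tfrac12\}\le\gamma^*(p)\le1-\frac1{\lceil1/(2p)\rceil}.$$
*The bounds coincide if $p\ge1/4$ or $1/(2p)$ is an integer, and they always differ by less than $4p^2$. Moreover,*
$$\max\{1-2p,\tfrac12\}\le\gamma^*_{\rm ind}(p)\le1-\frac1{\min\{k\in\mathbb N:(1-p)^k\le1/2\}}.$$
*In particular, $\gamma^*_{\rm ind}(p)=1/2$ for $1-2^{-1/2}\le p<1/2$.*

*Proof.* Combine Corollary 4.1 with Theorem 5.1. For $p\le1/4$, the gap in the first display is at most $2p-2p/(1+2p)<4p^2$. ∎

Since $\varepsilon$ in Theorem 5.1 is arbitrary, the upper bounds persist if the error may exceed $e_m(0)$ by any factor depending on $n$ and $p$.

## 6. Conclusion and outlook.

Smoothing is not needed to remove $p$-spread outliers with $p<1/2$ from data and operator. Every uniform stability estimate that holds on typical subsamples of size $c(p)n^{\max\{1-2p,1/2\}}$ survives them. This order is optimal for $p\ge1/4$ and for integer values of $1/(2p)$.

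We have not determined the exact exponent for the remaining values of $p$, and we conjecture that both upper bounds in Corollary 5.2 are attained. The family $\mathcal D$ requires knowledge of $\mathcal U$ and is defined by an optimization problem of exponential size, so efficient implementations will need further structure. Finally, our bounds treat the errors outside $B$ in the worst case. The additional gain from averaging small independent errors, raised in [15, Remark 6.4], is not addressed here.
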